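# Generalized Levenberg–Marquardt method under Hölderian growth: quadratic convergence below exponent four and optimal local rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Levenberg–Marquardt (LM) method minimizes the sum of a convex function and a smooth composite function. At zero-residual solutions it converges quadratically under quadratic growth. Under Hölderian growth with exponent $r>2$, the known orders are less than two, and for general convex data they fall to one at $r=3$.

This study shows that no order is lost on standard problems. For polyhedral, second-order cone and semidefinite constraints, and for $C^4$ or piecewise linear-quadratic losses, the LM method converges quadratically for every $r<4$. It suffices that the objective dominate the fourth power of the distance to the solution set. For constrained least squares, this condition is also necessary for uniform superlinear decrease. Without constraints it is equivalent to the classical error bound, so exponents between two and four never occur. For arbitrary convex data, we determine the optimal evaluation complexity for all $r\ge2$. The best possible convergence has order $4/r$ when $r<4$, is linear when $r=4$, and suffers the curse of dimensionality when $r>4$. A small change to the LM method attains the order $4/r$ and keeps its global oracle complexity bound.

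## 1 Introduction

This paper concerns the local convergence of methods for the composite problem

$$\min_{x\in\mathbb R^d}\ \big\{F(x):=g(x)+h(c(x))\big\}.\tag{1.1}$$

The function $g$ is closed and convex, $h$ is convex with a Lipschitz gradient, and $c:\mathbb R^d\to\mathbb R^n$ has a Lipschitz Jacobian. After subtracting known lower bounds, we take $g,h\ge0$. Our main interest is the *zero-residual* case, in which $X:=\{x: F(x)=0\}$ is nonempty. It includes nonlinear equations over a convex set, nonlinear conic feasibility, and the interpolation of data by a smooth model.

At a point $x$, the generalized *Levenberg–Marquardt (LM) method*, or prox-linear method, approximately minimizes $\ell_x(z)+\frac\mu2\|z-x\|^2$ over $z$. Here $\mu>0$ is a damping parameter and

$$\ell_x(z):=g(z)+h\big(c(x)+\nabla c(x)(z-x)\big).\tag{1.2}$$

Its local behavior is usually analyzed under the *Hölderian growth* condition

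$$F(x)\ge\gamma\operatorname{dist}(x,X)^r.\tag{1.3}$$

Since the work of Yamashita and Fukushima [21], the case $r=2$ has been the standard hypothesis for quadratic convergence. Larger exponents describe more degenerate problems. Marumo, Okuno and Takeda [15] gave an LM method for (1.1) with a global oracle complexity bound and with local order $2/(r-1)$ for $2\le r<3$.

Their result raises three questions. Is the loss of order for $r>2$ real? Where does superlinear convergence end? Can another method do better with the same information? We answer all three.

### Our contribution

- **Quadratic convergence.** The method of [15], unchanged, converges quadratically if (1.3) holds near a solution with any $r<4$, provided $g$ and $h$ satisfy a mild second-order condition (Theorem 5.1). The usual constraints and losses satisfy it. Nothing is assumed about the rank of $\nabla c$, and quadratic growth may fail at the limit point. For least squares over a polyhedron, the rate is uniform over all instances (Theorem 5.2).

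- **The exact growth condition.** The analysis needs only $\operatorname{dist}(x,X)^4=o(F(x))$. For constrained least squares, this condition is equivalent to uniform superlinear decrease of the LM step (Theorem 6.1).

- **A gap in the exponents.** Let $L_c$ be the Lipschitz constant of $\nabla c$. Without constraints, the bound $\|c(x)\|\ge\gamma\operatorname{dist}(x,X)^2$ with $\gamma>L_c$ already implies the classical error bound, and the constant $L_c$ is sharp (Theorem 6.2). With bound constraints, every rational exponent $r>2$ occurs.

- **Optimal rates.** For arbitrary convex $g$ and $h$, the worst-case number of evaluations of $(c,\nabla c)$ that the best randomized method needs to reach $F\le\varepsilon$ is

$$\frac{\log\log(1/\varepsilon)}{\log(4/r)}+O(1)\ \ (2\le r<4),\qquad \Theta\Big(\log\frac1\varepsilon\Big)\ \ (r=4),\qquad \Theta\big(\varepsilon^{-d(\frac14-\frac1r)}\big)\ \ (r>4)\tag{1.4}$$

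  (Theorem 6.3). Near a solution, Algorithm 1 attains the first rate without knowing $r$ or $\gamma$. It also retains the global bounds of [15] (Proposition 4.1).

**Paper organization.** Section 2 discusses earlier results. Section 3 gives the algorithm and the estimates for one step, and Section 4 treats global complexity. Section 5 proves the local rates, and Section 6 shows that the assumptions and rates are sharp. Section 7 concludes. The longer proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. We set $\delta(x):=\operatorname{dist}(x,X)$, $F_k:=F(x_k)$ and $\delta_k:=\delta(x_k)$. *Least squares over $D$* means that $h=\frac12\|\cdot\|^2$ and $g$ is the indicator function of a closed convex set $D$.

## 2 Comparison with existing methods

Table 1 lists the local orders discussed in this section.

**Table 1.** Local orders at zero-residual solutions under (1.3), for $r\ge 2$.

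| Problem | Result | Exponent | Order |
|---|---|---|---|
| Least squares | [8, 13, 21] | $r=2$ | $2$ |
| Unconstrained least squares | [1, 2, 20] | $r>2$ | less than $2$ |
| General $g,h$ | [15] | $r<3$ | $2/(r-1)$ |
| General $g,h$ | **This work**, method of [15] | $r<4$ | $(r+2)/(2r-2)$, tight |
| General $g,h$ | **This work**, Algorithm 1 | $r<4$ | $4/r$, optimal |
| Parabolic $g,h$ (Section 5.1) | **This work**, either method | $r<4$ | $2$ |

### 2.1 Methods for least squares

Quadratic convergence under the error bound $\delta(x)=O(\|c(x)\|)$ was proved in [8, 21] and extended to convex constraints in [13]. Hölderian error bounds were treated in [1, 2, 20], with orders that decrease as $r$ grows. Lee and Wright [14] recently studied superlinear convergence of proximal Newton-like methods under Hölderian error bounds.

The geometry of the classical error bound is well understood. It forces $X$ to be a manifold [3], and it is equivalent to noncriticality of the solution [12]. Rebjock and Boumal [18] proved related equivalences for $C^2$ functions. At an *isolated* zero, Taylor's formula shows at once that an exponent $r<4$ can be replaced by $2$. Theorem 6.2 treats nonisolated zeros, about whose structure nothing is known in advance.

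The exponent $r=4$ arises in overparameterized matrix sensing. Davis, Drusvyatskiy and Jiang [6] obtain nearly linear convergence in that case by using higher-order smoothness. Yudin and Gasnikov [22] study lower complexity bounds for Gauss–Newton methods on nonlinear systems.

### 2.2 Methods for convex $h$

For Lipschitz $h$, the prox-linear method converges quadratically at sharp minima [5, 7]. Hu, Li and Yang [11] obtain lower orders under weaker growth of $h$ and a regularity condition on $c$. For smooth $h$, the closest work is [15]. We take from it the damping rule, the inexactness criterion, the descent lemma and the subproblem solver.

### 2.3 Our results in comparison with previous work

To our knowledge, Theorem 5.1 is the first quadratic convergence result for an LM method under growth with $r>2$. Earlier analyses apply (1.3) to the next iterate, which loses order. We apply it to an auxiliary arc through the limit point. This gives quadratic growth in all directions that point away from $X$, a property in the spirit of directional subregularity [9]. A backward induction then shows that the iterates eventually use only those directions. The argument requires (1.3) on a neighborhood, whereas [15] assumes it only along the iterates. Theorem 5.3 uses the same assumption as [15].

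For least squares, an upper bound of order $4/r$ follows readily from the model underlying Nesterov's modified Gauss–Newton method [17]. The main new point about this order is its optimality. Limits on the order of root-finding methods are classical [4], as is the use of hidden bumps in lower bounds [16]. Our construction combines such bumps with a convex set whose extreme points are arranged in a tree. By Theorem 5.2, a polyhedron could not serve this purpose when $r>2$.

## 3 The generalized Levenberg–Marquardt method

### 3.1 Assumptions on problem (1.1)

The following is assumed throughout.

**Assumption 1.**

(a) $g:\mathbb R^d\to[0,+\infty]$ is proper, closed and convex.

(b) $h:\mathbb R^n\to[0,\infty)$ is convex, and $\nabla h$ is $L_h$-Lipschitz.

(c) $c$ is continuously differentiable, and $\nabla c$ is $L_c$-Lipschitz on $\operatorname{dom}g$.

### 3.2 Algorithm

Fix $\theta\in(0,1)$. As in [15], the set of acceptable subproblem solutions is

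$$S_\mu(x):=\big\{z:\ \|p+\mu(z-x)\|\le\theta\mu\|z-x\|\ \text{ for some }p\in\partial\ell_x(z)\big\}.$$

It contains the exact solution.

---

**Algorithm 1.** Generalized LM method with trial steps

*Input:* $x_0\in\operatorname{dom}g$, $\theta\in(0,1)$, $\rho_{\min}>0$, $\alpha>1$.

Set $\rho\leftarrow\rho_{\min}$. For $k=0,1,\dots$, as long as $F_k>0$:

1. *Trial step*, performed only if $k=0$ or $F_k\le F_{k-1}/2$. For $\mu=F_k,2F_k,4F_k,\dots$, compute $z\in S_\mu(x_k)$ until $\|z-x_k\|^2\le\mu$. If the resulting point satisfies $F(z)\le F_k/2$, go to Step 3.
2. *Standard step.* Set $\mu\leftarrow\rho\sqrt{F_k}$ and compute $z\in S_\mu(x_k)$. If $F(z)>F_k-\frac{1-\theta}2\mu\|z-x_k\|^2$, set $\rho\leftarrow\alpha\rho$ and repeat Step 2.
3. Set $(x_{k+1},\mu_k)\leftarrow(z,\mu)$.

---

The *basic version* omits Step 1 and is exactly the method of [15]. By the descent lemma in [15, Section 3], Step 2 accepts its point whenever $\rho\ge L_c\sqrt{2L_h}/(1-\theta)$. Hence, in both versions,

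$$\rho_{\min}\le\rho\le\rho_{\max}:=\max\big\{\rho_{\min},\ \alpha L_c\sqrt{2L_h}/(1-\theta)\big\}.$$

### 3.3 Estimates for one step

Let $M:=L_c\sqrt{L_h/8}$. The first lemma explains the exponent four: the model approximates $\sqrt F$ to second order.

**Lemma 3.1.** *The function $\sqrt h$ is $\sqrt{L_h/2}$-Lipschitz, and*

$$\big|\sqrt{F(z)}-\sqrt{\ell_x(z)}\big|\le M\|z-x\|^2\qquad\forall x,z\in\operatorname{dom}g.\tag{3.1}$$

*Proof.* Since $h\ge0$, we have $\|\nabla h\|^2\le2L_hh$. Thus the gradient of $\sqrt{h+\tau}$ has norm at most $\sqrt{L_h/2}$ for every $\tau>0$, and letting $\tau\to0$ gives the first claim. The linearization error of $c$ is at most $\frac{L_c}2\|z-x\|^2$, and $t\mapsto\sqrt{g(z)+t^2}$ is 1-Lipschitz. This gives (3.1). ∎

Below, $C_1:=(M^2+2)/(1-\theta)$, and the constants $C_2,C_3$ depend only on $M$ and $\theta$. Statements involving $\delta$ assume $X\ne\emptyset$.

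**Lemma 3.2.** *Let $x\in\operatorname{dom}g$, $z\in S_\mu(x)$ and $u:=z-x$.*

*(a) We have $\ell_x(z)+(1-\theta)\mu\|u\|^2\le F(x)$.*

*(b) For every $y\in X$,*
$$F(z)\le2M^2\big(\|y-x\|^4+\|u\|^4\big)+4\mu\|u\|\|z-y\|.$$

*(c) If $\mu\ge\min\{\|u\|^2,\delta(x)^2\}$, then $\|u\|\le C_1\delta(x)$ and $F(z)\le C_2\big(\mu+\delta(x)^2\big)\delta(x)^2$.*

*Proof.* The subgradient $p$ in the definition of $S_\mu(x)$ satisfies

$$\langle p,u\rangle\le-(1-\theta)\mu\|u\|^2,\qquad\|p\|\le2\mu\|u\|.\tag{3.2}$$

Part (a) follows from $\ell_x(z)\le\ell_x(x)+\langle p,u\rangle$. For $y\in X$, (3.1) gives $\ell_x(y)\le M^2\|y-x\|^4$. By convexity,

$$0\le\ell_x(z)\le M^2\|y-x\|^4+\langle p,z-y\rangle.\tag{3.3}$$

Together with $F(z)\le2\ell_x(z)+2M^2\|u\|^4$, which follows from (3.1), this proves (b).

For (c), write $\delta=\delta(x)$ and let $y\in X$ be nearest to $x$. The bound on $\|u\|$ is clear if $\|u\|\le\delta$. Otherwise $\mu\ge\delta^2$, so $\delta^4\le\mu\delta\|u\|$. Then (3.2) and (3.3) give

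$$0\le M^2\mu\delta\|u\|-(1-\theta)\mu\|u\|^2+2\mu\delta\|u\|,$$

that is, $\|u\|\le C_1\delta$. The bound on $F(z)$ follows from (b) and $\|z-y\|\le(C_1+1)\delta$. ∎

**Lemma 3.3.** *Let $\bar\rho:=\max\{\rho_{\max},2/\sqrt{1-\theta}\}$.*

*(a) The loop in Step 1 is finite. Its output satisfies $\|z-x_k\|\le C_1\delta_k$ and $F(z)\le C_3(F_k+\delta_k^2)\delta_k^2$.*

*(b) In either version, if $F_k\le1$ and $\delta_k^2\le\rho_{\min}\sqrt{F_k}$, then*

$$\mu_k\le\bar\rho\sqrt{F_k},\qquad\|x_{k+1}-x_k\|\le C_1\delta_k,\qquad F_{k+1}\le C_2\big(\bar\rho\sqrt{F_k}+\delta_k^2\big)\delta_k^2.\tag{3.4}$$

*Proof.* By Lemma 3.2(a), the loop stops once $\mu\ge\sqrt{F_k/(1-\theta)}$. By Lemma 3.2(c), it also stops once $\mu\ge C_1^2\delta_k^2$. So its last value of $\mu$ either equals $F_k$ or is at most twice each of these thresholds. Lemma 3.2(c) applies to its output, which proves (a). Under the hypothesis of (b), Lemma 3.2(c) also applies to a standard step, and (3.4) follows. ∎

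## 4 Iteration and oracle complexity

The trial steps do not affect the global bounds of [15]. This section does not require $X\neq\emptyset$. Let $F^*:=\inf F$ and

$$\omega(x):=\operatorname{dist}\big(0,\ \partial g(x)+\nabla c(x)^\top\nabla h(c(x))\big).$$

An oracle call evaluates $c$, $h$, $\nabla h$, a proximal map of $g$, or a product of $\nabla c$ or $\nabla c^\top$ with a vector.

We use two facts from [15, Section 3 and Appendix A]. First, if $\|\nabla c(x)\|\le\sigma$, their accelerated solver finds a point of $S_\mu(x)$ in $O(W(\mu))$ calls, where

$$W(\mu):=1+\sqrt{1+L_h\sigma^2/\mu}\,\log(1+L_h\sigma^2/\mu).$$

Second, $\mu W(\mu)$ is increasing in $\mu$.

**Proposition 4.1.** *Run Algorithm 1 with this solver and $\rho_{\min}=\Theta(L_c\sqrt{L_h})$, and suppose that $\|\nabla c(x_k)\|\le\sigma$ for all $k$. If $F_k\le\varepsilon^3$ occurs, stop and return a point of $S_1(x_k)$. For small $\varepsilon$, a point with $\omega\le\varepsilon$ is generated within $O(T)$ iterations and $O(T(1+\sqrt\kappa\log\kappa))$ oracle calls, where*

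$$T:=\frac{L_c\sqrt{L_hF_0}\,(F_0-F^*)}{\varepsilon^2},\qquad\kappa:=1+\frac{\sqrt{L_h}\,\sigma^2}{L_c\sqrt{F_0}}.$$

*Proof.* See Appendix A. ∎

## 5 Local convergence under Hölderian growth condition

### 5.1 Notation and assumptions

We say that $F$ has *subquartic growth* at $\bar x\in X$ if, for every $\tau>0$, the inequality $\delta(x)^4\le\tau F(x)$ holds on some neighborhood of $\bar x$. If (1.3) holds on an open set with $r<4$, then $F$ has subquartic growth at every solution in that set.

The second condition concerns $g$ and $h$ separately, so it is not a constraint qualification. Let $f\ge0$ be convex with $f(\bar z)=0$. Call $u$ a *flat direction* if $f(\bar z+t_ju_j)=o(t_j^2)$ for some $t_j\downarrow0$ and $u_j\to u$. We say that $f$ is *parabolic* at $\bar z$ if each flat direction $u$ admits points $z(t)$ with

$$z(t)=\bar z+tu+O(t^2),\qquad f(z(t))=O(t^4)\qquad(t\downarrow0).$$

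For indicator functions, this is a weak form of parabolic derivability [19, Chapter 13].

**Lemma 5.1.** *A nonnegative convex function $f$ is parabolic at each of its zeros in the following cases.*

*(a) $f$ is $C^4$.*

*(b) $f$ is piecewise linear-quadratic.*

*(c) The zero set $Z$ of $f$ is a product of polyhedra, Euclidean balls, second-order cones and positive semidefinite cones, and locally $f\ge a\operatorname{dist}(\cdot,Z)^2$ for some $a>0$.*

Case (c) includes the indicator functions of these sets, their squared distance functions, and all norms.

*Proof.* Let $u$ be flat at $\bar z$.

(a) We have $\langle u,\nabla^2f(\bar z)u\rangle=0$. The nonnegative function $t\mapsto f(\bar z+tu)$ thus vanishes at $0$ together with its first two derivatives. Its third derivative must vanish too, so it is $O(t^4)$.

(b) Pass to a subsequence of the points $\bar z+t_ju_j$ lying in one polyhedral piece, on which $f(\bar z+w)=\langle a,w\rangle+\langle w,Bw\rangle$. This piece contains $\bar z+tu$ for small $t\geq 0$. Nonnegativity of $f$ gives $\langle a,u_j\rangle\ge0$, and flatness gives $\langle a,u_j\rangle/t_j+\langle u_j,Bu_j\rangle\to0$. Hence $\langle a,u\rangle=0$ and $\langle u,Bu\rangle\le0$, so $f(\bar z+tu)=0$ for small $t$.

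(c) The direction $u$ is tangent to $Z$, and it suffices to show $\operatorname{dist}(\bar z+tu,Z)=O(t^2)$ for each factor. This is clear for a polyhedron, at an interior point, at the vertex of a closed cone, and at a point where the boundary is $C^2$. For the semidefinite cone, tangency means that $u$ is positive semidefinite on $\ker\bar z$. A Schur complement then shows that $\bar z+tu+At^2I\succeq0$ for large $A$ and small $t$. ∎

### 5.2 Convergence results

The key lemma shows that quadratic growth can fail only in directions tangent to $X$.

**Lemma 5.2.** *Suppose that $F$ has subquartic growth at $x^*\in X$, that $g$ is parabolic at $x^*$, and that $h$ is parabolic at $c(x^*)$. For every $\beta>0$ there is $a>0$ such that, for all $x$ near $x^*$,*

$$\delta(x)\ge\beta\|x-x^*\|\quad\Longrightarrow\quad F(x)\ge a\|x-x^*\|^2.$$

*Proof.* Otherwise there are points $y_j=x^*+t_ju_j$ with $t_j\downarrow0$, $\|u_j\|=1$ and $u_j\to u$, such that $\delta(y_j)\ge\beta t_j$ and $F(y_j)=o(t_j^2)$. Let $J:=\nabla c(x^*)$. Since $g,h\ge0$, the direction $u$ is flat for $g$ and the direction $Ju$ is flat for $h$. We obtain points

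$$x(t)=x^*+tu+O(t^2),\qquad w(t)=c(x^*)+tJu+O(t^2)$$

with $g(x(t))=O(t^4)$ and $h(w(t))=O(t^4)$.

Now $c(x(t))=w(t)+O(t^2)$, and $\sqrt h$ is Lipschitz. Hence $F(x(t))=O(t^4)$, and subquartic growth gives $\delta(x(t))=o(t)$. Since $\|y_j-x(t_j)\|=o(t_j)$, we get $\delta(y_j)=o(t_j)$, a contradiction. ∎

**Theorem 5.1 (Quadratic convergence).** *Let $\bar x\in X$, and suppose that the hypotheses of Lemma 5.2 hold at every solution near $\bar x$. In particular, this is the case if $g$ and $h$ are as in Lemma 5.1 and (1.3) holds near $\bar x$ with some $r<4$.*

*There is $\eta>0$ with the following property. If an iterate of either version of Algorithm 1 satisfies $\|x_K-\bar x\|\le\eta$ and $F_K\le\eta$, then the method either stops at a solution or converges to some $x^*\in X$ with*

$$F_{k+1}=O(F_k^2),\qquad\|x_k-x^*\|^2=O(F_k).$$

*If $g$ is an indicator function, then also $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

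*Proof.* Assume that the method does not stop.

*Step 1: superlinear convergence.* Choose $\tau\le\min\{1,\rho_{\min}\}$ with $C_2(\bar\rho+\tau)\tau\le1/16$. Choose a closed ball of radius $R$ about $\bar x$ on which $\delta^2\le\tau\sqrt F$ and in which all solutions satisfy the hypotheses. Take $\eta\le1$ with $\eta+2C_1\eta^{1/4}\le R$.

As long as $x_k$ lies in the ball and $k\ge K$, (3.4) gives $F_{k+1}\le F_k/16$ and $\|x_{k+1}-x_k\|\le C_1F_k^{1/4}$. By induction, the iterates remain in the ball and converge to a point $x^*$, with

$$e_k:=\|x_k-x^*\|\le2C_1F_k^{1/4}.$$

Lower semicontinuity gives $x^*\in X$. Subquartic growth at $x^*$ and (3.4) yield $F_{k+1}/F_k\to0$. Therefore $e_k^{1/k}\to0$.

*Step 2: quadratic growth along the iterates.* Call an index $k$ *good* if $e_{k+1}\le e_k/2$. There are infinitely many good indices, because $e_k>0$ and $e_k^{1/k}\to0$. A good index satisfies

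$$e_k/2\le\|x_{k+1}-x_k\|\le C_1\delta_k.$$

Lemma 5.2 with $\beta=1/(2C_1)$ provides $a>0$ such that

$$F_k\ge ae_k^2\quad\text{for all large good }k.\tag{5.1}$$

Suppose that $k$ is large and $k+1$ is good. By (5.1), (3.4) and $\delta_k\le e_k$,

$$ae_{k+1}^2\le F_{k+1}\le C_2\big(\bar\rho\sqrt{F_k}+e_k^2\big)e_k^2\le\frac a4e_k^2.$$

So $k$ is good as well. Applying this backward from arbitrarily large good indices shows that all large indices are good. Thus (5.1) holds for all large $k$.

*Step 3: the quadratic rate.* Apply Lemma 3.2(b) with $y=x^*$, and use (3.4) and (5.1):

$$F_{k+1}=O\big(e_k^4+\sqrt{F_k}\,e_ke_{k+1}\big)=O\big(F_k^2+F_k\sqrt{F_{k+1}}\big).$$

Hence $F_{k+1}=O(F_k^2)$. If $g$ is an indicator function, then $\sqrt{F_k}=O(e_k)$ by Lemma 3.1, and so $e_{k+1}=O(\sqrt{F_{k+1}})=O(e_k^2)$. ∎

The following example shows that the theorem goes beyond quadratic growth even for one polynomial equation.

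**Example 5.1.** For positive integers $i,m$, consider least squares over $[0,1]\times[-1,1]\times[0,1]$ with

$$c(x,y,s)=s+y^{2i}(y^{2m}-x).$$

Every solution has $x\ge y^{2m}$. At a feasible point with $x\ge y^{2m}$, adjusting $s$ shows that $\delta\le|c|$. At the other feasible points, let $t:=y^{2m}-x\in(0,y^{2m}]$. Then $c\ge s+t^{1+i/m}$, and $\delta\le s+t$ because $(y^{2m},y,0)\in X$.

Thus (1.3) holds with $r=2+2i/m$. No smaller exponent works near the origin, since at $(0,y,0)$ we have $c=y^{2i+2m}$ and $\delta\sim y^{2m}$. For $i=2$ and $m=3$ the exponent is $10/3$. This is outside the range of [15], yet Theorem 5.1 gives quadratic convergence.

The constants in Theorem 5.1 depend on the limit point. For polyhedra there is also a uniform bound. Fix $d,L_c,L_h,\gamma$ and $\Delta>0$. Let $\mathcal P_r$ be the class of instances with $X\ne\emptyset$ and $F_0\le\Delta$ for which (1.3) holds whenever $F(x)\le\Delta$.

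**Theorem 5.2 (Uniform rate over a polyhedron).** *Fix a polyhedron $D$, a number $\sigma>0$, and $2\le r<4$. There are $\eta,a>0$ such that Algorithm 1 satisfies*

$$F_k\le\exp(-a2^k)\qquad\text{for all }k$$

*on every least-squares problem over $D$ in $\mathcal P_r$ with $\|\nabla c\|\le\sigma$ on $D$ and $F_0\le\eta$.*

*Proof.* See Appendix B. ∎

Without the parabolic condition, the order does depend on $r$.

**Theorem 5.3 (Arbitrary convex data).** *Suppose that $X\neq\emptyset$, that $F_k\to0$, and that $F_k\ge\gamma\delta_k^r$ for all large $k$, where $2\le r<4$.*

*(a) Algorithm 1 satisfies $F_{k+1}=O(F_k^{4/r})$. Eventually it evaluates $c$ and $\nabla c$ at only one new point per iteration.*

*(b) The basic version satisfies $F_{k+1}=O\big(F_k^{(r+2)/(2r-2)}\big)$, and this order is attained on some instance.*

*Proof.* We have $\delta_k^4=o(F_k)$. So (3.4) holds for large $k$ and gives $F_{k+1}=o(F_k)$.

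(a) The trial step is eventually always performed. By Lemma 3.3(a) and $r\geq2$,

$$F(z)=O\big(F_k^{1+2/r}+F_k^{4/r}\big)=O\big(F_k^{4/r}\big).\tag{5.2}$$

It is therefore eventually always accepted.

(b) Apply Lemma 3.2(b) with $y\in X$ nearest to $x_{k+1}$. Since $\|y-x_k\|\le2\|x_{k+1}-x_k\|+\delta_k=O(\delta_k)$, we obtain

$$F_{k+1}=O\big(F_k^{4/r}+F_k^{1/2+1/r}F_{k+1}^{1/r}\big).$$

The bound follows because $(r+2)/(2r-2)\le4/r$ on $[2,4]$. For $g(x)=|x|^r$ and $h=0$, the definition of $S_\mu$ gives $|x_{k+1}|^{r-1}=\Theta(\mu_k|x_{k+1}-x_k|)=\Theta(|x_k|^{r/2+1})$. So the order is exact. ∎

## 6 Optimality of the assumptions and rates

### 6.1 Subquartic growth is necessary

**Theorem 6.1.** *Consider least squares over a closed convex set $D$. Let $\bar x\in X$, and fix any $\rho>2M/(1-\theta)$. The following are equivalent.*

*(a) $F$ has subquartic growth at $\bar x$.*

*(b) For every $\tau>0$, there is a neighborhood $U$ of $\bar x$ such that $F(z)\le\tau F(x)$ for all $x\in(U\cap D)\setminus X$ and all $z\in S_\mu(x)$ with $\mu=\rho\sqrt{F(x)}$.*

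*Proof.* Lemma 3.2(c) shows that (a) implies (b).

For the converse, let $u:=z-x$ and $w:=c(x)+\nabla c(x)u$. The subgradient $p$ in (3.2) is the sum of $\nabla c(x)^\top w$ and a normal vector to $D$ at $z$. Hence

$$(1-\theta)\mu\|u\|^2\le-\langle p,u\rangle\le\langle w,c(x)-w\rangle\le2\sqrt{\ell_x(z)F(x)}.$$

Dividing by $\sqrt{F(x)}$ and using (3.1) gives $\big((1-\theta)\rho-2M\big)\|u\|^2\le2\sqrt{F(z)}$. Thus $\|u\|\le AF(z)^{1/4}$ for a constant $A$.

Let $\tau\le1/16$, and iterate the LM step from a point $x\in D$ close to $\bar x$. Since $F$ is continuous on $D$, the value $F(x)$ is small. By induction, the iterates stay in $U$ and travel a total distance of at most

$$A\sum_{j\ge1}\big(\tau^jF(x)\big)^{1/4}\le2A\big(\tau F(x)\big)^{1/4}.$$

They reach or converge to a solution. Hence $\delta(x)^4\le16A^4\tau F(x)$, which proves (a). ∎

### 6.2 A gap in the exponents

Without constraints, subquartic growth is much stronger than it appears.

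**Theorem 6.2.** *Let $\nabla c$ be $L_c$-Lipschitz near a point $\bar x$ of $X=c^{-1}(0)$. Suppose that*

$$\|c(x)\|\ge\gamma\,\delta(x)^2\ \text{ near }\bar x,\qquad\text{where }\gamma>L_c.$$

*Then $X$ is a $C^1$ manifold near $\bar x$, and $\delta(x)=O(\|c(x)\|)$ near $\bar x$.*

*Proof.* See Appendix C.1. ∎

The constant is sharp. The map $c(x_1,x_2)=x_1x_2$ satisfies the inequality with $\gamma=L_c=1$, and both conclusions fail at the origin. Combining Theorems 6.1 and 6.2 gives a converse to the classical convergence theory.

**Corollary 6.1.** *For unconstrained least squares and $\bar x\in X$, the following are equivalent:*

*(a) the error bound $\delta(x)=O(\|c(x)\|)$ holds near $\bar x$;*

*(b) condition (1.3) holds near $\bar x$ for some $r<4$;*

*(c) $F$ has subquartic growth at $\bar x$;*

*(d) the LM step has the uniform superlinear decrease of Theorem 6.1(b).*

For unconstrained equations with a Lipschitz Jacobian, a Hölderian error bound with $r<4$ therefore covers no instance beyond those in [21]. Example 5.1 shows that bound constraints remove this gap.

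### 6.3 Optimal evaluation complexity

Consider randomized methods that know $g$, $h$, $x_0$ and all constants of $\mathcal P_r$. They may perform arbitrary computations, but they learn about $c$ only by querying $(c(x),\nabla c(x))$ at points of their choice. Let $N(\varepsilon)$ be the least $N$ for which some method, on every instance in $\mathcal P_r$, has a point with $F\le\varepsilon$ among its first $N$ queries with probability at least $2/3$.

**Theorem 6.3.** *Let $r\ge2$ and $\varepsilon\to0$.*

*(a) For all values of the constants, $N(\varepsilon)$ satisfies the upper bounds in (1.4).*

*(b) Let $d\ge3$, $L_h=1$ and $\Delta>0$. For suitable $L_c$ and $\gamma$ depending only on $r$ and $d$, $N(\varepsilon)$ satisfies the lower bounds in (1.4). They hold for least squares over a compact convex set with at most two residuals.*

*(c) Let $r<4$, with the constants in (b). For every method there is an instance on which, with probability at least $1/2$, the queries satisfy $F(x_k)\ge\exp(-A(4/r)^k)$ for all $k$. The constant $A$ does not depend on the method.*

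*Proof.* See Appendix C.2. ∎

By (c), no method has R-order greater than $4/r$ on $\mathcal P_r$. So Algorithm 1 has the optimal order, and the parabolic condition cannot be dropped from Theorem 5.1. The hard instances for $r\ge4$ use only bound constraints, so the threshold $r=4$ is sharp for parabolic data as well.

## 7 Conclusion

The exponent four governs the local behavior of zero-residual composite problems with a Lipschitz Jacobian. Below it, the LM method converges quadratically for the usual constraints and losses, and a simple trial step gives the optimal order $4/r$ for arbitrary convex data. At exponent four no method can guarantee more than linear convergence, and above it even linear convergence is out of reach. For unconstrained least squares, the classical error bound is necessary as well as sufficient for uniform superlinear decrease.

Our local results do not cover nonzero residuals, and the lower bounds need not persist when higher derivatives of $c$ are bounded. We also leave open whether the uniform bound of Theorem 5.2 extends from polyhedra to the semidefinite cone.

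## References

1. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. *Adv. Comput. Math.*, 45:2771–2806, 2019.
2. J. Bao, C. K. W. Yu, J. Wang, Y. Hu, and J.-C. Yao. Modified inexact Levenberg–Marquardt methods for solving nonlinear least squares problems. *Comput. Optim. Appl.*, 74:547–582, 2019.
3. R. Behling and A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. *Math. Program.*, 137:155–165, 2013.
4. R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327–341, 1973.
5. J. V. Burke and M. C. Ferris. A Gauss–Newton method for convex composite optimization. *Math. Program.*, 71:179–194, 1995.
6. D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
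7. D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.*, 43:919–948, 2018.
8. J. Fan and Y. Yuan. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. *Computing*, 74:23–39, 2005.
9. H. Gfrerer. On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. *Set-Valued Var. Anal.*, 21:151–176, 2013.
10. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 49:263–265, 1952.
11. Y. Hu, C. Li, and X. Yang. On convergence rates of linearized proximal algorithms for convex composite optimization with applications. *SIAM J. Optim.*, 26:1207–1235, 2016.
12. A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov. Critical solutions of nonlinear equations: stability issues. *Math. Program.*, 168:475–507, 2018.
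13. C. Kanzow, N. Yamashita, and M. Fukushima. Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. *J. Comput. Appl. Math.*, 172:375–397, 2004.
14. C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.
15. N. Marumo, T. Okuno, and A. Takeda. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016, 2022.
16. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
17. Y. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.*, 22:469–483, 2007.
18. Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
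19. R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
20. H. Wang and J. Fan. Convergence properties of inexact Levenberg–Marquardt method under Hölderian local error bound. *J. Ind. Manag. Optim.*, 17:2265, 2021.
21. N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg–Marquardt method. In *Topics in Numerical Analysis*, pages 239–249. Springer, 2001.
22. N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

## A Proof for Section 4

The treatment of the standard steps follows [15]. Let $z\in S_\mu(x_k)$, $u:=z-x_k$ and $w:=c(x_k)+\nabla c(x_k)u$. The gradients at $z$ of the smooth parts of $F$ and $\ell_{x_k}$ differ by

$$(\nabla c(z)-\nabla c(x_k))^\top\nabla h(c(z))+\nabla c(x_k)^\top\big(\nabla h(c(z))-\nabla h(w)\big).$$

With (3.2), this gives

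$$\omega(z)\le\Big(2\mu+L_c\sqrt{2L_hF(z)}\Big)\|u\|+\frac{\sigma L_hL_c}2\|u\|^2.\tag{A.1}$$

If $F_k\le\varepsilon^3$ and $\mu=1$, then Lemma 3.2(a), (3.1) and (A.1) yield $\omega(z)=O(\varepsilon^{3/2})$, which is at most $\varepsilon$ for small $\varepsilon$. It remains to count the work done while $F_k>\varepsilon^3$.

Every trial step after the first follows a halving of $F$, so there are $O(\log\varepsilon^{-1})$ of them. Each solves $O(\log\varepsilon^{-1})$ subproblems with $\mu\ge\varepsilon^3$. Their total cost is $O(\varepsilon^{-3/2}\log^3\varepsilon^{-1})$. Each subproblem in Step 2 costs $O(\varepsilon^{-3/4}\log\varepsilon^{-1})$, and only $O(1)$ of these are rejected. Thus trial steps, rejected steps and the last step cost $o(\varepsilon^{-2})$ together.

Consider an accepted standard step with $\omega(x_{k+1})>\varepsilon$. One of the two terms in (A.1) exceeds $\varepsilon/2$.

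If it is the second, the descent test gives $\sqrt{F_k}-\sqrt{F_{k+1}}=\Omega(\varepsilon)$. There are $O(\varepsilon^{-1})$ such steps, and their total cost is $o(\varepsilon^{-2})$.

If it is the first, then $\mu_k\|u\|=\Omega(\varepsilon)$, and the descent test gives $F_k-F_{k+1}=\Omega(\varepsilon^2/\mu_k)$. Since $\mu_k\le\bar\mu:=\rho_{\max}\sqrt{F_0}$, there are $O(T)$ such steps. Their total cost is

$$O\Big(\sum_k\frac{\mu_kW(\mu_k)(F_k-F_{k+1})}{\varepsilon^2}\Big)=O\Big(\frac{\bar\mu W(\bar\mu)(F_0-F^*)}{\varepsilon^2}\Big)=O\big(T(1+\sqrt\kappa\log\kappa)\big).\qquad∎$$

## B Proof for Section 5

We prove Theorem 5.2. Let $q:=r/2\in[1,2)$, and write $D=\{x:\langle n_i,x\rangle\le b_i,\ i=1,\dots,m\}$ with $\|n_i\|=1$. All constants below depend only on $D,\sigma,\theta$ and the class $\mathcal P_r$. We decrease $\eta$ as needed.

By (5.2), every iteration accepts its trial step. Since $\|c(x_k)\|\le\sigma\delta_k$, Lemma 3.3(a) and (1.3) give

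$$\|c(x_{k+1})\|=O(\delta_k^2),\qquad\delta_{k+1}=O(\delta_k^{2/q}).\tag{B.1}$$

Hence the iterates converge to, or stop at, some $x^*\in X$. The errors $e_k:=\|x_k-x^*\|$ satisfy $\delta_k\le e_k\le2C_1\delta_k$ and $e_{k+1}\le e_k^{q'}$ for a fixed $q'>1$. We consider only indices with $e_k>0$.

Let $J:=\nabla c(x^*)$. Let $\Sigma$ consist of $\sigma$ and the singular values, including zeros, of the restrictions of $J$ to the subspaces $\{w:\langle n_i,w\rangle=0,\ i\in I\}$, where $I\subseteq\{1,\dots,m\}$. Then $|\Sigma|\le d2^m+1$.

Call $k$ *regular* if no slack $b_i-\langle n_i,x^*\rangle$ lies in $(e_k^2,2e_k)$. Since $e_{k+1}\le e_k^{q'}$, only $O(1)$ indices are not regular.

**Claim.** There is a constant $a_1\in(0,\sigma]$ such that, for each regular $k$, some $s\in\Sigma$ satisfies

$$a_1e_k^{q-1}\le s\le\lambda:=8(d+1)\|c(x_k)\|/\delta_k.$$

*Proof of the claim.* Let $K$ be the cone defined by $\langle n_i,w\rangle\le0$ for those $i$ whose slack is at most $e_k^2$. By regularity, $x^*+w\in D$ whenever $w\in K$ and $\|w\|\le2e_k$.

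Hoffman's bound [10] states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. It gives $w_0\in K$ within $O(e_k^2)$ of $x_k-x^*$. Since $\|c(x_k)\|=\Omega(e_k^q)$ and $q<2$,

$$\|Jw_0\|\le\|c(x_k)\|+O(e_k^2)\le2\|c(x_k)\|.$$

Starting from $w=w_0$, repeat the following move. Let $V$ be the subspace on which the constraints of $K$ active at $w$ hold with equality. Split $w=w_-+w_+$ along the right singular vectors of $J|_V$, with singular values at most $\lambda$ for $w_-$ and greater than $\lambda$ for $w_+$. Move from $w$ toward $w_-$. Stop the process on reaching $w_-$, or begin a new move if another constraint becomes active first.

Since $Jw_-\perp Jw_+$, the norm $\|Jw\|$ never increases. Each move has length at most $\|Jw_0\|/\lambda\le\delta_k/(4(d+1))$. A newly active constraint lowers $\dim V$, so there are at most $d+1$ moves. The final point $w'\in K$ therefore satisfies $\|x^*+w'-x_k\|\le\delta_k/2$.

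In particular, $0<\|w'\|\le2e_k$ and $\delta(x^*+w')\ge\delta_k/2$. By construction, $\|Jw'\|\le s\|w'\|$ for some $s\in\Sigma$ with $s\le\lambda$. Applying (1.3) at the feasible point $x^*+w'$ gives

$$e_k^q=O\big(\|c(x^*+w')\|\big)=O(se_k+e_k^2).$$

As $q<2$ and $e_k$ is small, the claim follows. ∎

Let $s_k$ be the smallest element of $\Sigma$ that is at least $a_1e_k^{q-1}$. This sequence is nonincreasing, so it changes only $O(1)$ times. For regular $k\ge1$, the claim and (B.1) give $s_ke_k\le Ae_{k-1}^2$ with a constant $A$. Put $y_k:=Ae_k/s_k$. Then $y_k\le y_{k-1}^2$ for all but $O(1)$ indices.

For every $k$ we have $Ae_k/\sigma\le y_k\le Ae_k^{2-q}/a_1$. So $\log(1/y_k)$ lies between fixed positive multiples of the increasing sequence $\log(1/e_k)$. At an exceptional index it therefore loses at most a constant factor, and at every other index it at least doubles. Hence $\log(1/e_k)\ge a2^k$. Finally, $F_k\le\sigma^2e_k^2/2\le e_k$. ∎

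## C Proofs for Section 6

### C.1 Proof of Theorem 6.2

*Step 1: reduction to a zero Jacobian.* Take $\bar x=0$. Let $J:=\nabla c(0)$ and $E:=\ker J$. The case $E=\{0\}$ is immediate, so assume $E\ne\{0\}$. Let $P$ and $Q$ be the orthogonal projectors onto $E$ and onto the range of $J$.

The map $\Psi(x):=(Px,Qc(x))$ has an invertible derivative at $0$. It thus has a local inverse with a Lipschitz derivative. For small $t\in E$, set

$$\chi(t):=\Psi^{-1}(t,0),\qquad\phi(t):=c(\chi(t))=(I-Q)c(\chi(t)).$$

The derivative $\nabla\chi(0)$ is the inclusion of $E$, and $(I-Q)J=0$. Hence $\phi(0)=0$ and $\nabla\phi(0)=0$, and on a ball of small radius $R$ the Lipschitz constant of $\nabla\phi$ is at most $L_c+O(R)$.

A solution $y$ nearest to $\chi(t)$ has the form $\chi(t')$ with $t'=Py$, and $\|t'-t\|\le\|y-\chi(t)\|$. After shrinking the ball and multiplying $\phi$ and $\gamma$ by a common factor, we may therefore assume that $\nabla\phi$ is 2-Lipschitz, that $\gamma>2$, and that

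$$\text{each small }t\text{ has a zero }t'\text{ of }\phi\text{ with }\gamma\|t'-t\|^2\le\|\phi(t)\|.\tag{C.1}$$

We will show that $\phi$ vanishes near $0$.

*Step 2: $\phi(t)=o(\|t\|^2)$.* Let $a:=\limsup_{t\to0}\|\phi(t)\|/\|t\|^2\le1$, and suppose that $a>0$. Take $t_j\to0$ attaining this limit. By the Arzelà–Ascoli theorem, a subsequence of the maps $w\mapsto\phi(\|t_j\|w)/\|t_j\|^2$ converges in $C^1$ on bounded sets to a map $\bar\phi$. This map has a 2-Lipschitz derivative and satisfies $\|\bar\phi(w)\|\le a\|w\|^2$ on $E$.

Passing to a further subsequence and using (C.1), we obtain a unit vector $v$ and a point $p$ with

$$\|\bar\phi(v)\|=a,\qquad\bar\phi(p)=0,\qquad\|p-v\|^2\le a/\gamma<a/2.\tag{C.2}$$

Let $f:=\langle\bar\phi(v),\bar\phi(\cdot)\rangle/a$. Its gradient is 2-Lipschitz, $f(p)=f(0)=0$, and $\nabla f(0)=0$. Also $f(v)=a$, and $\nabla f(v)=2av$ because $v$ maximizes $f-a\|\cdot\|^2$.

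The upper Taylor bound at $p$ gives

$$f\big(p+\tfrac a2v\big)+af\big(p-\tfrac12v\big)\le\tfrac14a(1+a),$$

since the gradient terms cancel. With $u:=p-v$, the lower Taylor bounds at $v$ and at $0$ give

$$f\big(p+\tfrac a2v\big)\ge a+\tfrac34a^2+a\langle v,u\rangle-\|u\|^2,\qquad f\big(p-\tfrac12v\big)\ge-\tfrac14-\langle v,u\rangle-\|u\|^2.$$

Combining the three inequalities yields $\frac34a(1+a)-(1+a)\|u\|^2\le\frac14a(1+a)$. So $\|u\|^2\ge a/2$, which contradicts (C.2).

*Step 3: $\phi$ vanishes near $0$.* Let $\psi:=\|\phi\|^{1/2}$. At a small $t$ with $\psi(t)>0$, put $y:=\phi(t)/\|\phi(t)\|$. Taylor's bound and (C.1) give

$$0=\langle y,\phi(t')\rangle\ge\psi(t)^2-\|\nabla\phi(t)^\top y\|\frac{\psi(t)}{\sqrt2}-\frac{\psi(t)^2}2.$$

Hence $\|\nabla\psi(t)\|=\|\nabla\phi(t)^\top y\|/(2\psi(t))\ge1/\sqrt8$.

By Step 2, there is a small $R$ such that $\psi\le R/8$ on the ball $\|t\|\le R$. Suppose that $\psi(t_0)>0$ for some $\|t_0\|\le R/2$. The function $\psi(t)-\frac14\|t-t_0\|$ is positive at $t_0$ and nonpositive on the boundary of the ball. It thus has an interior maximizer, at which $\psi>0$ and $\|\nabla\psi\|\le1/4$. This is a contradiction.

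Therefore $X$ coincides near $0$ with the manifold parametrized by $\chi$. Finally,

$$\delta(x)\le\|\Psi^{-1}(Px,Qc(x))-\Psi^{-1}(Px,0)\|=O(\|c(x)\|).\qquad∎$$

### C.2 Proof of Theorem 6.3

**Upper bounds.** Suppose that we know a point $x$ with $F(x)\le v\le\Delta$. Some solution lies within $R:=(v/\gamma)^{1/r}$ of $x$. Define $s$ by $4M^2s^4=v/2$. Take an $s$-net of the part of $\operatorname{dom}g$ within distance $R$ of $x$, with at most $(1+2R/s)^d$ points.

Query each net point $y$, and minimize $\ell_y(z)$ over $\|z-y\|\le s$. By (3.1), the smallest of these minima is at most $M^2s^4$, and the corresponding minimizer satisfies $F(z)\le4M^2s^4=v/2$. Halving $v$ thus takes $O\big((1+v^{1/r-1/4})^d\big)$ queries. Summing over the halvings proves the bounds for $r\ge4$.

For $r<4$, this procedure reaches any fixed level in $O(1)$ queries. From a sufficiently low level, Algorithm 1 accepts every trial step and satisfies (5.2) with a constant that is uniform over $\mathcal P_r$. It uses one query per iteration, which gives the first bound in (1.4).

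**Nested intervals.** For the lower bounds we use random instances that share $g$, $h$ and $x_0$. By averaging over the method's random choices, it suffices to treat deterministic methods. Unused coordinates are fixed at zero by the constraint.

Suppose that integers $B_j\ge2$ and numbers $a_j>0$ satisfy $B_ja_j\le a_{j-1}/8$ for $j\ge1$. Draw independent uniform digits $\nu_j\in\{0,\dots,B_j-1\}$. Let $\nu^j$ be the sequence $\nu$ with all digits after the $j$-th replaced by zero. Define

$$t(\nu):=\sum_{j\ge1}\nu_ja_j,\qquad I_j:=\big\{t:|t-t(\nu^j)|<a_j/2\big\}.$$

Telescoping gives

$$0\le t(\nu)-t(\nu^j)\le B_{j+1}a_{j+1}\le a_j/8.\tag{C.3}$$

The interval $I_{j+1}$ lies within $a_j/8$ of $t(\nu^j)$. Given $\nu^j$, its $B_{j+1}$ possible positions are disjoint.

Fix a smooth function $\xi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Set $\xi_j(t):=\xi((t-t(\nu^j))/a_j)$. Each $\xi_j$ is supported in $I_j$ and equals one near $t(\nu)$. The derivatives of different $\xi_j$ have disjoint supports.

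**Lower bound for $2\le r<4$.** Let $q:=r/2$, let $a_0>0$ be small, and define

$$B_j:=2^{j+1},\qquad\lambda_j:=2^{-3j^2},\qquad w_j:=\frac{a_{j-1}^2}{B_j},\qquad a_j:=\frac{(\lambda_jw_j)^{1/q}}{B_j}.$$

Then $B_ja_j\le a_{j-1}^{2/q}\le a_{j-1}/8$ and $B_{j+1}w_{j+1}=a_j^2\le w_j/8$. Moreover, $\log(1/a_j)=\frac4r\log(1/a_{j-1})+O(j^2)$, so

$$\log(1/a_j)=O\big((4/r)^j\big).\tag{C.4}$$

*The feasible set.* Let $y(\nu):=\sum_{j\ge1}\nu_jw_j$. Let $Z_j$ be the set of all numbers $y(\nu^j)+w_j/2$ as $\nu$ varies. Since $\lambda_j|Z_j|\le\lambda_jB_1\cdots B_j\le2^{-j}$, the function

$$\varphi(y):=\sum_{j\ge1}\lambda_j\sum_{z\in Z_j}|y-z|$$

is convex and 1-Lipschitz. Put $b(\nu):=\big(y(\nu),\varphi(y(\nu))\big)\in\mathbb R^2$. Let $D\subset\mathbb R^3$ be the closed convex hull of all the points $(t(\nu),b(\nu))$. This set is deterministic, and $x_0$ is any fixed point of it.

Fix $\nu$, and take the subgradient $s:=\sum_j\lambda_j\sum_{z\in Z_j}\operatorname{sign}(y(\nu)-z)\in[-1,1]$. Suppose that $\nu'$ first differs from $\nu$ at digit $j$. Then some $z\in Z_j$ separates $y(\nu)$ from $y(\nu')$ and is at distance at least $3w_j/8$ from both. Keeping only the contribution of this $z$, and using (C.3), we get

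$$\varphi(y(\nu'))-\varphi(y(\nu))-s\big(y(\nu')-y(\nu)\big)\ge\tfrac34\lambda_jw_j=\tfrac34(B_ja_j)^q\ge\tfrac34|t(\nu')-t(\nu)|^q.$$

The inequality $\frac34|t-t(\nu)|^q\le\langle(-s,1),b-b(\nu)\rangle$ defines a closed convex set of pairs $(t,b)$. It therefore holds on all of $D$, and so

$$|t-t(\nu)|^q\le2\|b-b(\nu)\|\qquad\forall(t,b)\in D.\tag{C.5}$$

*The residual.* Define

$$c(t,b):=b-\pi(t),\qquad\pi(t):=b(\nu^0)+\sum_{j\ge1}\big(b(\nu^j)-b(\nu^{j-1})\big)\xi_{j-1}(t).$$

The $j$-th coefficient has norm at most $\sqrt2a_{j-1}^2$, so the series converges in $C^1$. By disjointness of the supports, $\nabla c$ is Lipschitz with $L_c:=\sqrt2\max|\xi''|$. Also $\pi(t(\nu))=b(\nu)$ and $\pi'(t(\nu))=0$.

On $D$ we have $|t-t(\nu)|\le a_0$. For small $a_0$, (C.5) gives

$$\|c(t,b)\|\ge\|b-b(\nu)\|-\tfrac{L_c}2|t-t(\nu)|^2\ge\big(1-L_ca_0^{2-q}\big)\|b-b(\nu)\|\ge\tfrac12\|b-b(\nu)\|.$$

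Thus $(t(\nu),b(\nu))$ is the only solution. By (C.5), $\delta(t,b)\le3\|b-b(\nu)\|^{1/q}$, so (1.3) holds with $\gamma=3^{-r}/8$. Finally, $F=O(a_0^4)$ on $D$, so $F_0\le\Delta$ for small $a_0$. The instance belongs to $\mathcal P_r$.

*Each query reveals one digit.* Simulate the method, answering query $k=0,1,\dots$ with the series for $\pi$ truncated after its term $j=k+1$. The $k$-th simulated query depends only on $\nu_1,\dots,\nu_k$. Its first coordinate therefore lies in $I_{k+1}$ with probability at most $1/B_{k+1}$.

Since $\sum_{j\ge1}1/B_j=1/2$, with probability at least $1/2$ this never happens. On that event, the omitted terms vanish near each query, so the simulation coincides with the true run. By (C.3), the $k$-th query is then at distance at least $3a_{k+1}/8$ from the solution. Together with (1.3) and (C.4), this proves (c) and the first lower bound in (b).

**Lower bound for $r=4$.** Take $B_j=2$, $a_j=16^{-j}a_0$ with $a_0$ small, and $D=[0,a_0/4]$. Let

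$$c(t):=\sum_{j\ge0}a_j^2\big(1-\xi_j(t)\big).$$

Its derivative is Lipschitz with constant $\max|\xi''|$, and $c(t(\nu))=0$. On $I_{j-1}\setminus I_j$ we have $c(t)\ge a_j^2\ge|t-t(\nu)|^2/256$. So the instance belongs to $\mathcal P_4$ with an absolute constant $\gamma$.

After each query, reveal further digits one at a time until the query lies outside $I_m$, where $m$ is the total number of digits revealed. These digits determine the answer. Each new digit ends the process with conditional probability at least $1/2$. After $N$ queries we thus have $\mathbb E\,m\le2N$, and $m\le4N$ with probability at least $1/2$. On this event, all queries satisfy $F\ge a_{4N}^4/2$. Hence $N(\varepsilon)=\Omega(\log\varepsilon^{-1})$.

**Lower bound for $r>4$.** Let $a:=(4\varepsilon)^{1/r}$, $s:=a^{r/4}$ and $D=[0,a]^d$. Choose $y$ uniformly from a grid in $D$ with spacing $3s$ and at least $(a/(3s))^d$ points. Define

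$$c(x):=s^2\Big(1-\max\big\{0,\,1-\|x-y\|^2/s^2\big\}^2\Big).$$

Its gradient is 8-Lipschitz, and its only zero is $y$. For small $\varepsilon$ and $x\in D$,

$$c(x)\ge\min\big\{\|x-y\|^2,\ a^{r/2}\big\}\ge\big(\|x-y\|/\sqrt d\big)^{r/2}.$$

So the instance belongs to $\mathcal P_r$ with $\gamma=\frac12d^{-r/2}$.

Outside the ball of radius $s$ about $y$, the residual is constant and $F\ge s^4/2=2\varepsilon$. These balls are disjoint for different grid points, so each query tests at most one of them. Success with probability $2/3$ therefore requires

$$N\ge\frac23\Big(\frac a{3s}\Big)^d=\Omega\big(\varepsilon^{-d(\frac14-\frac1r)}\big).\qquad∎$$
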